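\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{{\mathrm T}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
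\newcommand{\K}{\mathbb K}

\begin{document}

\title{Generic controllability of linear difference equations:\\ one input for every two independent delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear difference equations in dimension $d$, with $m<d$ inputs and with delays spanning a rational vector space of dimension $h$. We prove that exact controllability in $L^2$ holds for almost every choice of the real or complex matrices if and only if $h\le 2m$, whereas approximate controllability holds almost everywhere for every $h$. For complex matrices, we also describe what happens beyond this threshold. For all delays, almost every system is controllable with any loss of more than $\frac1{2m}$ derivatives. For almost all delays with a given rational dependence structure, almost every system that is not exactly controllable fails to be controllable with a loss of $\frac1{2m}$ derivatives. These results also hold for systems of transport equations coupled at the boundary. Finally, for difference equations of large enough dimension, we construct an open set of systems whose exact controllability requires $\lceil h/2\rceil$ inputs, however the input matrix is chosen. The obstruction is a Chern number.
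\end{abstract}

\paragraph*{Notations}
The field $\K$ is $\R$ or $\C$, and $\mathcal M_{d,m}(\K)$ is the space of $d\times m$ matrices, with $\mathcal M_d=\mathcal M_{d,d}$. We write $\llbracket a,b\rrbracket=[a,b]\cap\Z$ and $\T=\R/2\pi\Z$. The vectors $e_i$ form the canonical basis, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. For a matrix $F$ with $d$ rows, we set $\delta(F)=\min\{|g^\tp F| \mid g\in\C^d,\ |g|=1\}$. If $\delta(F)>0$, then $F^+=F^*(FF^*)^{-1}$ is a right inverse of $F$ of norm $1/\delta(F)$. The Laplace transform is $\widehat f(s)=\int_\R e^{-st}f(t)\,dt$. ``Almost every'' refers to Lebesgue measure, and $C,c$ are positive constants that may change from line to line.

\section{Introduction}

We are interested in the number of inputs needed to control the difference equation
\begin{equation}\label{Main}
\Sigma(A,B,\Lambda):\qquad x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+Bu(t),
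\end{equation}
with delays $\Lambda\in(0,+\infty)^N$ and matrices $A=(A_1,\dots,A_N)\in\mathcal M_d(\K)^N$ and $B\in\mathcal M_{d,m}(\K)$. We assume throughout that $1\le m<d$, the problem being trivial when $\rk B=d$.

A basic source of such equations is the hyperbolic system
\begin{equation}\label{PDE}
\partial_ty_i+\Lambda_i^{-1}\partial_\xi y_i=0\quad(\xi\in(0,1),\ i\in\llbracket1,d\rrbracket),\qquad y(t,0)=Ky(t,1)+Bu(t),
\end{equation}
for which $x(t)=y(t,0)$ solves \eqref{Main} with $N=d$ and $A_j=Ke_je_j^\tp$. Systems with variable speeds of both signs and diagonal source terms reduce to the same form \cite{CFMSHyp}. We refer to \cite{HuOlive} for a survey on the control of hyperbolic systems.

The controllability of \eqref{Main} depends on the arithmetic of the delays. Mazanti \cite{Mazanti} characterized relative controllability, in which only the value $x(T)$ is prescribed, and showed that it can only improve when the delays become less rationally dependent. For the control of the whole state, Chitour, Mazanti, and Sigalotti \cite{CMS} treated commensurable delays and the case $N=d=2$, $m=1$. Chitour, Fueyo, Mazanti, and Sigalotti \cite{CFMS,CFMSHyp} obtained Hautus-type conditions for arbitrary delays. The sufficiency of their condition for exact controllability in $L^1$ comes from a corona theorem of Fueyo and Chitour \cite{FueyoChitour}.

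These criteria concern one system at a time. They leave open how many inputs a typical system needs, and which states can be reached when controllability is approximate but not exact. For ordinary differential equations, one input is generically enough \cite{LeeMarkus}. For the algebraic notion of reachability over a polynomial ring in $N$ variables, genericity requires more than $N$ inputs \cite{LeeOlbrot}. Losses of derivatives caused by small divisors are known for particular networks of strings \cite{DagerZuazua}. We are not aware of earlier results on the generic number of inputs or the generic loss for \eqref{Main} or \eqref{PDE} with arbitrary delays.

In this paper, these questions are answered in terms of the \emph{rational rank}
\[
h=\dim_{\mathbb Q}(\mathbb Q\Lambda_1+\dots+\mathbb Q\Lambda_N).
\]
States and controls are taken in $L^2$, and there are three main results.
\begin{itemize}
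\item Exact controllability of \eqref{Main} or \eqref{PDE} holds for almost all real or complex matrices if and only if $h\le2m$ (Theorem \ref{TheoGeneric}). The two-delay, single-input case of \cite{CMS} thus lies exactly on the threshold.
\item For complex matrices and all delays, almost every system \eqref{Main} or \eqref{PDE} is controllable between compatible states of Sobolev regularity $\alpha$, for every $\alpha>\frac1{2m}$. For almost all delays with a given rational dependence structure, almost every system is either exactly controllable or controllable for these values of $\alpha$ only (Theorem \ref{TheoLoss}). The exponent depends neither on $d$ nor on $N$.
\item For all delays and for $d$ large enough, there is a nonempty open set of real or complex $A$ for which the least number of inputs making \eqref{Main} exactly controllable, over all choices of $B$, is $\lceil h/2\rceil$ (Theorem \ref{TheoInputs}).
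\end{itemize}

The first result rests on a transversality argument applied to the Hautus condition. For the second, that condition is not precise enough, because characteristic roots may cluster. We combine a blockwise moment method (cf.\ \cite{AvdoninIvanov}) with an estimate for holomorphic right inverses, obtained by interpolation at the zeros of a random combination of minors. Sharpness adapts the proof of Cassels' doubly metric theorem \cite[Chapter VII]{Cassels}. The third result uses higher winding numbers, together with constructions from the proof of Bott periodicity \cite{AtiyahBott}. Related topological obstructions appear in almost periodic factorization \cite{BRS} and in the count of Wannier functions \cite{AucklyKuchment}.

Section \ref{SecCriteria} contains the definitions and the frequency-domain criteria. Sections \ref{SecGeneric}, \ref{SecLoss}, and \ref{SecInputs} prove the three results in the above order.

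\section{Controllability notions and frequency-domain criteria}\label{SecCriteria}

To treat \eqref{Main} and \eqref{PDE} together, we let $A$ range over a vector space $\mathcal A$ and give each component of $x$ a memory length $r_i$. There are two cases.
\begin{itemize}
\item[(G)] General equations: $\mathcal A=\mathcal M_d(\K)^N$ and $r_i=\Lambda_{\max}=\max_j\Lambda_j$.
\item[(T)] Transport systems: $N=d$, $\mathcal A=\{(Ke_je_j^\tp)_{j}\mid K\in\mathcal M_d(\K)\}$, and $r_i=\Lambda_i$.
\end{itemize}
Sections \ref{SecCriteria} to \ref{SecLoss} apply to both. The state at time $t$ is the family of restrictions $x_i(t+\cdot)|_{(-r_i,0)}$, and it belongs to $\mathsf X=\prod_iL^2((-r_i,0),\C)$. In case (T), it is the profile $y(t,\cdot)$ up to rescaling. We use complex states and controls, which is no restriction for real matrices since one can take real parts.

We set $T_0=r_1+\dots+r_d$. Let $A_\infty$ be the matrix whose $i$-th column is $\sum_{j:\,\Lambda_j=r_i}A_je_i$. We say that $A$ is \emph{reversible} if $A_\infty$ is invertible. This holds for almost every $A\in\mathcal A$.

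\begin{definition}\label{DefControl}
For $\alpha\ge0$, let $\mathsf X^\alpha$ be the space of states at time $0$ of the solutions $x\in W^{\alpha,2}_{\mathrm{loc}}(\R,\C^d)$ of \eqref{Main} with $u=0$. Given $T>0$, we say that $\Sigma(A,B,\Lambda)$ is
\begin{enumerate}
\item \emph{exactly} (resp.\ \emph{approximately}) \emph{controllable} in time $T$ if every state of $\mathsf X$ can be steered to (resp.\ arbitrarily close to) every other one by a control in $L^2((0,T),\C^m)$;
\item \emph{controllable with loss $\alpha$} in time $T$ if every state of $\mathsf X^\alpha$ can be steered to every other one by such a control.
\end{enumerate}
\end{definition}

Since $\mathsf X$ and $\mathsf X^\alpha$ are invariant under the free evolution, it suffices to consider the zero initial state. We use the second notion only for reversible $A$.

By \cite[Proposition 3.9]{CMSStab}, recalled in \cite[Proposition 4.3]{Mazanti}, one can write $\Lambda=M\ell$, where $M\in\mathcal M_{N,h}(\mathbb N)$ has rank $h$ and $\ell\in(0,+\infty)^h$ has rationally independent components. For $w\in\C^h$ and $s\in\C$, define
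\[
\mathbf H(w)=\id-\sum_{j=1}^Ne^{-(Mw)_j}A_j,\qquad H(s)=\mathbf H(s\ell),\qquad F(s)=\begin{pmatrix}H(s)&B\end{pmatrix}.
\]
The line $\R\ell$ is dense in $\T^h$, so the uniform Hautus condition of \cite{CFMS} takes the form
\begin{equation}\label{Hautus}
\rk\begin{pmatrix}\mathbf H(\sigma\ell+\ii\theta)&B\end{pmatrix}=d\qquad\text{for every }(\sigma,\theta)\in\R\times\T^h.
\end{equation}

For $\rho>0$, let $\kappa_\rho(F)\in(0,+\infty]$ be the infimum of $\sup_{|s|<\rho}|R(s)|$ over the holomorphic matrices $R$ such that $FR=\id$ on $\{|s|<\rho\}$. If $\widetilde F$ is uniformly close to $F$ on this disk, then $R(\widetilde FR)^{-1}$ is a right inverse of $\widetilde F$. Hence $\kappa_\rho$ is upper semicontinuous.

The goal of this section is the following proposition. Items (a) and (d) are $L^2$ versions of criteria from \cite{CFMS,CFMSHyp,FueyoChitour}, and we prove them along with the others.

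\begin{proposition}\label{PropCriteria}
Let $\alpha\ge0$. In items \textnormal{(b)--(d)}, assume that $A$ is reversible.
\begin{enumerate}
\item Exact controllability in some time implies \eqref{Hautus}.
\item Controllability with loss $\alpha$ in some time implies that $(1+|s|)^\alpha\delta(F(s))$ has a positive lower bound on every vertical strip of finite width.
\item If $\sup_{n\in\Z}(1+|n|)^{-\alpha}\kappa_\rho(F(\cdot+\ii n))<\infty$ for every $\rho>0$, then the system is controllable with loss $\alpha$ in time $T_0$.
\item If $\rk F(s)=d$ for every $s\in\C$, then the system is approximately controllable in time $T_0$. If \eqref{Hautus} holds, then it is exactly controllable in time $T_0$.
\end{enumerate}
\end{proposition}

Write $\mathcal Hx=x-\sum_jA_jx(\cdot-\Lambda_j)$. Let $\mathsf F^\alpha$ be the space of $f\in W^{\alpha,2}(\R,\C^d)$ with compact support in $(-\infty,0]$. For $f\in\mathsf F^0$, the equation $\mathcal Hx=f$ has a unique solution $x^+$ vanishing near $-\infty$. It is a locally finite sum of translates of $f$ with matrix coefficients \cite[Proposition 2.7]{Mazanti}. We denote by $\mathcal Ef$ its state at time $0$. The states reachable from zero in time $T$ are the $\mathcal E(Bu)$ with $u\in L^2((-T,0),\C^m)$.

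Assume that $A$ is reversible. One has
\begin{equation}\label{Backward}
H(s)=\Big(-A_\infty+\sum_{\tau>0}e^{\tau s}A'_\tau\Big)\diag(e^{-r_1s},\dots,e^{-r_ds}),
\end{equation}
where the sum is finite. Thus $H^{-1}$ is given by absolutely convergent Neumann series on $\Real s\ge b$ and on $\Real s\le-b$, for some $b>0$. Set
\[
\Delta(s)=e^{T_0s}\det H(s)=\sum_{0\le\tau\le T_0}c_\tau e^{\tau s}.
\]
The vertical translates of $\Delta$ lie in a compact set of nonzero exponential polynomials. By compactness, there are $t_n\in[n,n+\frac12]$ such that $|\Delta|\ge c$ on the boundaries of all the rectangles
\[
\mathcal R_n=\{s\in\C\mid|\Real s|\le b,\ t_n\le\Imag s\le t_{n+1}\},\qquad n\in\Z.
\]
These rectangles contain all the zeros of $\Delta$. With $\rho=b+2$, one has $\mathcal R_n\subset D_n=\{|s-\ii n|<\rho\}$.

\begin{lemma}\label{LemForcing}
Let $A$ be reversible. Then $\mathcal E\mathsf F^\alpha=\mathsf X^\alpha$ and $\mathsf X^0=\mathsf X$. Moreover, if $f\in\mathsf F^0$ and $H^{-1}\widehat f$ is entire, then $\mathcal Ef=0$.
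\end{lemma}

\begin{proof}
Let $f\in\mathsf F^\alpha$. By \eqref{Backward}, the equation $\mathcal Hx=f$ can also be solved backward in time. This gives a solution $x^-$, again a locally finite sum of translates of $f$, such that $x^-_i(t)=0$ for $t>-r_i$. The free solution $x^+-x^-$ belongs to $W^{\alpha,2}_{\mathrm{loc}}$ and has state $\mathcal Ef$ at time $0$. Hence $\mathcal Ef\in\mathsf X^\alpha$.

Conversely, let $x\in W^{\alpha,2}_{\mathrm{loc}}$ be a free solution. Take a smooth $\chi$ equal to $0$ near $-\infty$ and to $1$ on $[-\Lambda_{\max},+\infty)$. Then $f=\mathcal H(\chi x)\in\mathsf F^\alpha$, and $\mathcal Ef$ is the state of $x$ at time $0$. Any $\phi\in\mathsf X$, extended by zero, equals $\mathcal E(\mathbf 1_{(-\infty,0)}\mathcal H\phi)$, so $\mathsf X^0=\mathsf X$.

Finally, $x^\pm$ is the $L^2_{\mathrm{loc}}$ limit of $\frac1{2\pi\ii}\int e^{st}H^{-1}\widehat f\,ds$, integrated from $\pm b+\ii t_{-n}$ to $\pm b+\ii t_n$, as $n\to\infty$. On the horizontal sides of the rectangles, $H^{-1}$ is bounded and $\widehat f$ tends uniformly to $0$. If $H^{-1}\widehat f$ is entire, Cauchy's theorem gives $x^+=x^-$, and so $\mathcal Ef=0$.
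\end{proof}

\begin{remark}
For $\alpha<\frac12$, indicator functions of intervals are multipliers of $W^{\alpha,2}$, and the above proof gives $\mathsf X^\alpha=\prod_iW^{\alpha,2}(-r_i,0)$. For larger $\alpha$, Definition \ref{DefControl} includes the compatibility conditions of the free equation.
\end{remark}

\begin{lemma}\label{LemInterp}
Let $A$ be reversible. To every sequence of holomorphic functions $\varphi_n$ on $D_n$ with $\sum_n\|\varphi_n\|_\infty^2<\infty$, one can associate linearly $u\in L^2(-T_0,0)$ such that $\|u\|_{L^2}^2\le C\sum_n\|\varphi_n\|_\infty^2$ and, for every $n$, the function $(\widehat u-\varphi_n)/\Delta$ has no pole in $\mathcal R_n$.
\end{lemma}

\begin{proof}
Define
\[
v_n(t)=\frac1{2\pi\ii}\oint_{\partial\mathcal R_n}\frac{e^{st}\varphi_n(s)}{\Delta(s)}\,ds,\qquad u_n(t)=\sum_\tau c_\tau(\mathbf 1_{(0,\infty)}v_n)(t+\tau).
\]
Then $u_n$ vanishes for $t<-T_0$, and also for $t>0$ by Cauchy's theorem. The Laplace transform of $\mathbf 1_{(0,\infty)}v_n$ is the sum of the principal parts of $\varphi_n/\Delta$ in $\mathcal R_n$, and it equals $\widehat u_n/\Delta$.

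Expanding $e^{(s-\ii n)t}$ gives $v_n(t)=e^{\ii nt}\sum_{j\ge0}a_{n,j}t^j/j!$ with $|a_{n,j}|\le C\rho^j\|\varphi_n\|_\infty$. Apply Parseval's identity for each $j$ and sum over $j$. This shows that $\sum_nv_n$ converges in $L^2(0,T_0)$, with squared norm at most $C\sum_n\|\varphi_n\|_\infty^2$. Hence $u=\sum_nu_n$ converges with the stated bound. The Laplace transforms converge locally uniformly, so the interpolation conditions pass to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCriteria}]
We start with (b), for a time $T\ge1$. Let $f\in\mathsf F^\alpha$ be supported in $[-1,0]$. There is $u\in L^2((-T,0),\C^m)$ with $\mathcal E(f-Bu)=0$, and the closed graph theorem allows us to choose $\|u\|_{L^2}\le C\|f\|_{W^{\alpha,2}}$. The forward solution of $\mathcal Hx=f-Bu$ is then supported in $[-T,0]$ and satisfies a bound of the same form. Moreover, $\widehat f=H\widehat x+B\widehat u$.

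Take $f(t)=e^{st}\chi(t)v$, where $v\in\C^d$ and $\chi\in\mathcal C_c^\infty(-1,0)$ has integral $1$. Then $\widehat f(s)=v$. For $s$ in a given strip, $v$ therefore has a preimage under $F(s)$ of norm at most $C(1+|s|)^\alpha|v|$. This proves (b). Under exact controllability, the argument applies with $\alpha=0$ and without reversibility. Item (a) follows by the density of $\R\ell$ in $\T^h$.

For (c), let $f\in\mathsf F^\alpha$. The mean value inequality and Plancherel's theorem give
\[
\sum_n(1+|n|)^{2\alpha}\sup_{D_n}|\widehat f|^2<\infty.
\]
Choose holomorphic $P_n,Q_n$ on $D_n$ with $HP_n+BQ_n=\id$ and $|Q_n|\le C(1+|n|)^\alpha$. Let $u$ be given by Lemma \ref{LemInterp}, applied componentwise to $\varphi_n=Q_n\widehat f$. In $\mathcal R_n$, the function
\[
H^{-1}(\widehat f-B\widehat u)=P_n\widehat f-(\Delta H^{-1})B\,\frac{\widehat u-Q_n\widehat f}{\Delta}
\]
has no pole. By Lemma \ref{LemForcing}, $\mathcal Ef=\mathcal E(Bu)$, and (c) follows.

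For (d), recall that finitely many entire functions without common zero generate the unit ideal. Applied to the maximal minors, this shows that an entire matrix of everywhere full row rank has an entire right inverse. Thus bounded $P_n,Q_n$ still exist. Given $f\in\mathsf F^0$ and $J\le\infty$, let $f_J$ be the interpolant of the data $\widehat f$ for $|n|\le J$ and $0$ for $|n|>J$. Then $f_J\to f_\infty$ in $L^2$, and $\mathcal Ef_\infty=\mathcal Ef$ by Lemma \ref{LemForcing}. For finite $J$, the state $\mathcal Ef_J$ is reachable by the argument for (c). This proves approximate controllability.

If \eqref{Hautus} holds, every matrix $F_\theta(s)=\begin{pmatrix}\mathbf H(s\ell+\ii\theta)&B\end{pmatrix}$ has full row rank on $\C$. The function $\theta\mapsto\kappa_\rho(F_\theta)$ is finite and upper semicontinuous on $\T^h$, hence bounded. Since $F(\cdot+\ii n)=F_{n\ell}$, item (c) applies with $\alpha=0$.
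\end{proof}

\section{Rational rank of the delays and generic controllability}\label{SecGeneric}

The first main result locates the threshold for generic exact controllability.

\begin{theorem}\label{TheoGeneric}
Let $\K=\R$ or $\C$, let $1\le m<d$, and let $\Lambda$ have rational rank $h$. Denote by $\mathcal C$ the set of $(A,B)\in\mathcal A\times\mathcal M_{d,m}(\K)$ for which $\Sigma(A,B,\Lambda)$ is exactly controllable in time $T_0$. Then $\mathcal C$ is open and nonempty, and the following assertions hold.
\begin{enumerate}
\item For almost every $(A,B)$, one has $\rk F(s)=d$ for all $s\in\C$, and the system is approximately controllable in time $T_0$.
\item If $h\le2m$, then $\mathcal C$ has full measure.
\item If $h>2m$, there is a nonempty open set of pairs $(A,B)$ for which the system is not exactly controllable in any time.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $u\mapsto\mathcal E(Bu)$ depends continuously on $(A,B)$ in norm, so $\mathcal C$ is open. To find an element of $\mathcal C$, let $e_1$ be a column of $B$ and let $A_\infty$ be a cyclic permutation matrix, with only one nonzero $A_j$ in case (G). Then $g^\tp\mathbf H(w)=0$ and $g_1=0$ force $g=0$, and Proposition \ref{PropCriteria}(d) applies.

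Fix $B$ of rank $m$. Let $\mathbb P$ be the projective space of $\{g\in\C^d\mid g^\tp B=0\}$, which has real dimension $2(d-m-1)$. Condition \eqref{Hautus} fails if and only if
\begin{equation}\label{Incidence}
\sum_{j=1}^Nz_j\,g^\tp A_j=g^\tp,\qquad z_j=e^{-\sigma\Lambda_j-\ii(M\theta)_j},
\end{equation}
for some $([g],\sigma,\theta)\in\mathbb P\times\R\times\T^h$. Let $\mathcal O$ be the open set of triples for which the $\R$-linear map $A\mapsto\sum_jz_jg^\tp A_j$ is onto $\C^d$. The solutions $(A,[g],\sigma,\theta)$ of \eqref{Incidence} over $\mathcal O$ form a smooth affine bundle $\mathcal I$, and
\begin{equation}\label{Count}
\dim_\R\mathcal I-\dim_\R\mathcal A=2(d-m-1)+1+h-2d=h-2m-1.
\end{equation}

If $\K=\C$, every triple is in $\mathcal O$. If $\K=\R$, we claim that the other triples account only for a null set of $A$. When $g$ is not proportional to a real vector, the map $a\mapsto g^\tp a$ sends $\R^d$ onto $\C$, so the triple is in $\mathcal O$. We may thus take $g$ real. In case (G), a triple outside $\mathcal O$ has all $z_j$ on one real line through $0$, and \eqref{Incidence} forces this line to be $\R$. In case (T), equation \eqref{Incidence} reads $z_j(g^\tp K)_j=g_j$, so either $z_j$ is real or $(g^\tp K)_j=g_j=0$. In both cases,
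\[
\sum_j\pm e^{-\sigma\Lambda_j}g^\tp A_j=g^\tp
\]
for some choice of signs. These are affine subspaces of codimension $d$ in $\mathcal A$, depending smoothly on the $d-m$ real parameters $([g],\sigma)$. Their union is null, as claimed.

If $h\le2m$, the projection of $\mathcal I$ to $\mathcal A$ is null by \eqref{Count}. Fubini's theorem and Proposition \ref{PropCriteria}(d) give (b). For (a), one only has to consider $\theta=t\ell$ with $t\in\R$. This replaces $h$ by $1$ in \eqref{Count}, and the same argument applies.

Assume now that $h>2m$. Relabel so that the first $2m+1$ rows of $M$ are linearly independent. The arguments of $z_1,\dots,z_{2m+1}$ can then be varied freely. Consider the equations
\begin{equation}\label{Triangles}
z_{2i-1}+z_{2i}=1\quad(i\in\llbracket1,m\rrbracket),\qquad z_{2m+1}=1.
\end{equation}
They have a solution with $\sigma=0$, $z_{2i-1}=e^{\ii\pi/3}$, and $z_{2i}=e^{-\ii\pi/3}$. Their differential in $(\sigma,\theta)$ is onto $\C^{m+1}$ there. Indeed, $\sigma$ and $\arg z_{2m+1}$ control the last equation, and the arguments of $z_{2i-1}$ and $z_{2i}$ control the $i$-th one without affecting the others.

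In case (G), choose $A$ such that
\[
\id-\sum_jz_jA_j=\diag(1-z_1-z_2,\dots,1-z_{2m-1}-z_{2m},\,1-z_{2m+1},\,1,\dots,1).
\]
Let $B$ have columns $e_i-e_{m+1}$, and normalize $g_{m+1}=1$. The system
\begin{equation}\label{Annihilator}
g^\tp\begin{pmatrix}\mathbf H(\sigma\ell+\ii\theta)&B\end{pmatrix}=0
\end{equation}
then amounts to $g_i=1$ for $i\le m$, $g_i=0$ for $i>m+1$, and \eqref{Triangles}.

In case (T), let $K$ be block diagonal, with $m$ blocks $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, one block $(1)$, and zeros. Let $B$ have columns $e_{2i-1}+e_{2i}-e_{2m+1}$, and normalize $g_{2m+1}=1$. Then \eqref{Annihilator} amounts to $g_j=z_j$ for $j\le2m$, $g_j=0$ for $j>2m+1$, and \eqref{Triangles}.

In both cases, these reductions are invertible row operations near the solution. Hence the left-hand side of \eqref{Annihilator} is a submersion in $(g,\sigma,\theta)$ there. By the implicit function theorem, \eqref{Annihilator} has a solution with $g\ne0$ for all nearby $(A,B)$. Proposition \ref{PropCriteria}(a) gives (c).
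\end{proof}

\begin{corollary}
Let $1\le m<d$ and assume that the travel times $\Lambda_1,\dots,\Lambda_d$ are rationally independent. Then \eqref{PDE} is exactly controllable in $L^2$ for almost every $(K,B)$ if and only if $m\ge d/2$. In that case, the time $\Lambda_1+\dots+\Lambda_d$ suffices.
\end{corollary}

\begin{remark}
By \cite[Theorem 4.5]{Mazanti}, relative controllability for a delay vector $L$ implies relative controllability for every less rationally dependent $\Lambda$. When $h>2m$, the analogous statement for exact controllability fails on a set of positive measure. Indeed, up to scaling, there are only countably many commensurable $L$. Thus almost every pair in the open set of Theorem \ref{TheoGeneric}(c) is exactly controllable for all of them, but not for $\Lambda$.
\end{remark}

\section{Sharp loss of derivatives}\label{SecLoss}

We now measure how far a typical system is from being exactly controllable. The matrices are complex throughout this section.

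\begin{theorem}\label{TheoLoss}
Let $\K=\C$ and $1\le m<d$.
\begin{enumerate}
\item For every $\Lambda$ and almost every $(A,B)$, the system $\Sigma(A,B,\Lambda)$ is controllable with loss $\alpha$ in time $T_0$ for every $\alpha>\frac1{2m}$.
\item Let $M\in\mathcal M_{N,h}(\mathbb N)$ have rank $h>2m$ and no zero row. For almost every $\ell\in(0,+\infty)^h$ and almost every $(A,B)$, either $\Sigma(A,B,M\ell)$ is exactly controllable in time $T_0$, or there are no $\alpha\le\frac1{2m}$ and $T>0$ for which it is controllable with loss $\alpha$ in time $T$.
\end{enumerate}
\end{theorem}

By Theorem \ref{TheoGeneric}, both alternatives in (b) occur on sets of positive measure.

\subsection{The upper bound}

We show that $\kappa_\rho^q$ is locally integrable in the coefficients for every $q<2m$. It is convenient to replace the identity by a free matrix $A_0$. In this subsection, we therefore set
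\[
H(s)=A_0-\sum_{j=1}^Ne^{-s\Lambda_j}A_j,\qquad F=\begin{pmatrix}H&B\end{pmatrix}.
\]
Fix $\rho,L>0$ and $q\in(0,2m)$. Let $\mathcal K$ be the compact set of $(A_0,A,B)$ such that $A_0^{-1},A_0,\dots,A_N,B$ have norms at most $L$ and $|Bv|\ge|v|/L$ for all $v$. All constants below are uniform on $\mathcal K$.

Let $G(s)=(G_J(s))_J$ be the vector of $d\times d$ minors of $F(s)$, and let $\mu(s)$ be the distance from $G'(s)$ to $\C G(s)$.

\begin{lemma}\label{LemDivision}
If $(A_0,A,B)\in\mathcal K$ and $\rk F(s)=d$ for all $s$, then $\kappa_\rho(F)^q\le C(1+I)$, where
\[
I=\frac1\pi\int_{\{|s|<2\rho,\ \mu(s)>0\}}\frac{\mu(s)^{2-q}}{|G(s)|^2\,\delta(F(s))^q}\,d^2s.
\]
\end{lemma}

\begin{proof}
The minors belong to a fixed finite-dimensional space of entire functions, which we equip with the norm $\|f\|=\max_{|s|\le2\rho}|f(s)|$. Its unit sphere is compact. By Hurwitz's theorem, every nonzero $f$ in this space has at most $n_0$ zeros in $\{|s|<2\rho\}$. Also, $|f|\ge c\|f\|$ on some circle $|s|=r$ with $\rho<r<2\rho$. The constants $n_0$ and $c$ do not depend on $f$.

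Take $f=\sum_J\xi_JG_J$, where the $\xi_J$ are independent standard complex Gaussian variables. Let $\mathcal Z$ be its set of zeros in $\{|s|<2\rho\}$. Since $G$ does not vanish, these zeros are almost surely simple, by Sard's theorem. The density of $f(s)$ at $0$ is $1/(\pi|G(s)|^2)$. Conditionally on $f(s)=0$, the derivative $f'(s)$ has the law of $\mu(s)\xi$, with $\xi$ a standard complex Gaussian variable. The Rice formula \cite[Chapter 6]{AzaisWschebor} thus gives, for every Borel function $\psi\ge0$,
\begin{equation}\label{Rice}
\mathbb E\sum_{\lambda\in\mathcal Z}\psi(\lambda,|f'(\lambda)|)=\frac1\pi\int_{|s|<2\rho}\frac{\mu(s)^2}{|G(s)|^2}\,\mathbb E\big[|\xi|^2\psi(s,\mu(s)|\xi|)\big]\,d^2s.
\end{equation}
Note that $\mu>0$ at every simple zero. For suitable $C_1$ and $\eta>0$, each of the following events has probability at least $3/4$.
\begin{itemize}
\item One has $\sum_J|\xi_J|\le C_1$ and $\|f\|\ge1/C_1$. This is because $\max_{|s|\le2\rho}|G(s)|$ has a positive lower bound on $\mathcal K$.
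\item One has $|f'(\lambda)|\ge\eta\mu(\lambda)$ for all $\lambda\in\mathcal Z$. Indeed, \eqref{Rice} with $\psi=1$ gives $\frac1\pi\int\mu^2/|G|^2\le n_0$. Hence the expected number of zeros violating the inequality is at most $\eta^2n_0$.
\item One has $\sum_{\lambda\in\mathcal Z}(\mu(\lambda)\delta(F(\lambda)))^{-q}\le4I$. This follows from \eqref{Rice} and Markov's inequality.
\end{itemize}
Fix an $f$ with simple zeros for which all three hold, and set
\[
P(s)=\sum_{\lambda\in\mathcal Z}\frac{f(s)}{(s-\lambda)f'(\lambda)}F(\lambda)^+.
\]
Then $|P|\le CI^{1/q}$ on $\{|s|\le2\rho\}$, and $\id-FP$ vanishes on $\mathcal Z$. Combining the adjugates of the $d\times d$ submatrices of $F$ with the coefficients $\xi_J$, we obtain an entire matrix $S$ with $FS=f\id$ and $|S|\le C$ on the same disk. The matrix
\[
R=P+\frac{S(\id-FP)}f
\]
is holomorphic for $|s|<2\rho$ and satisfies $FR=\id$. On the circle $|s|=r$, one has $|R|\le C(1+I^{1/q})$. The maximum principle concludes the proof.
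\end{proof}

\begin{lemma}\label{LemMoment}
The function $\kappa_\rho(F)^q$ is integrable on $\mathcal K$.
\end{lemma}

\begin{proof}
By Theorem \ref{TheoGeneric}(a), applied to $A_0^{-1}F$, Lemma \ref{LemDivision} holds almost everywhere on $\mathcal K$. It suffices to bound the integral over $\mathcal K$ of the integrand of $I$, uniformly in $|s|<2\rho$.

Fix $s$ and omit it from the notation. The norm $|G|$ is the product of the $d$ singular values of $F$. The product $p=|G|/\delta(F)$ of the $d-1$ largest ones is bounded. Let $a$ be a unit left singular vector for the smallest one. Let the columns of $V=\binom{V_1}{V_2}$ form an orthonormal basis of $\ker F$, with $V_1\in\mathcal M_{d,m}(\C)$. Set
\[
\gamma=a^*F'V=a^*H'V_1\in\mathcal M_{1,m}(\C).
\]
Unitary changes of bases act isometrically on the minors. In the bases of the singular value decomposition, only the minor with columns $1,\dots,d$ is nonzero, and the minor with columns $1,\dots,d-1,d+j$ has derivative $p\gamma_j$. Therefore $\mu\ge p|\gamma|$. Using this bound if $q\ge2$, and $\mu\le C$ if $q<2$, we get
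\begin{equation}\label{Integrand}
\frac{\mu^{2-q}}{|G|^2\delta(F)^q}\le C\,\frac{1+|\gamma|^{2-q}}{|G|^{q+2}}.
\end{equation}

In both cases (G) and (T), the linear map $(A_0,A,B)\mapsto(F(s),H'(s))$ is onto, uniformly for $|s|\le2\rho$. The image of Lebesgue measure on $\mathcal K$ thus has bounded density and bounded support. We integrate \eqref{Integrand} first in $H'$, then in $F$.

From $HV_1+BV_2=0$, we get $|V_2v|\le C|V_1v|$, and so $|V_1v|\ge c|v|$. For fixed $F$, the map $H'\mapsto\gamma$ is therefore onto $\C^m$, with singular values in $[c,1]$. Since $q-2<2m$, the integral of $|\gamma|^{2-q}$ in $H'$ is uniformly bounded.

Finally, $|G|$ is the product over $i$ of the distance from the $i$-th row of $F$ to the span of the previous rows. Each of these spans has real codimension at least $2m+2>q+2$ in $\C^{d+m}$. Integrating row by row, from the last to the first, shows that $|G|^{-q-2}$ is locally integrable in $F$.
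\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoLoss}\textnormal{(a)}]
Let $\alpha>\frac1{2m}$ and choose $q\in(1/\alpha,2m)$. Replacing $F$ by $F(\cdot+\ii n)$ multiplies $A_j$ by $e^{-\ii n\Lambda_j}$ for $j\ge1$. This preserves $\mathcal K$ and its measure. By Lemma \ref{LemMoment},
\[
\int_{\mathcal K}\sum_{n\in\Z}\frac{\kappa_\rho(F(\cdot+\ii n))^q}{(1+|n|)^{\alpha q}}<\infty,
\]
so the series converges almost everywhere. Let $\rho$ and $L$ range over the positive integers and $\alpha$ over the rationals larger than $\frac1{2m}$. By Fubini's theorem, there is an invertible $A_0$ for which all these series converge for almost every $(A,B)$. Left multiplication by $A_0^{-1}$ is a linear automorphism of $\mathcal A\times\mathcal M_{d,m}(\C)$ and changes $\kappa_\rho$ by a bounded factor. We may thus take $A_0=\id$, and Proposition \ref{PropCriteria}(c) applies.
\end{proof}

\subsection{The lower bound}

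We return to $A_0=\id$. Fix $M$ as in Theorem \ref{TheoLoss}(b), and fix $B$ of rank $m$. For $\beta\in\T^h$, set $A^\beta=(e^{-\ii(M\beta)_j}A_j)_j$. The characteristic matrix of $A^\beta$ is $\mathbf H(s\ell+\ii\beta)$.

We say that $(A,\ell)$ is \emph{resonant} if $|s_k|^{1/(2m)}\delta(F(s_k))\to0$ along some sequence with $\Real s_k$ bounded and $|s_k|\to\infty$. This is a Borel condition. For reversible $A$, it excludes every loss $\alpha\le\frac1{2m}$, by Proposition \ref{PropCriteria}(b).

Let $\Psi(g,s,\theta)=g^\tp\mathbf H(s\ell+\ii\theta)$, where $g$ ranges over an affine chart of $\mathbb P$. We say that $(A,\ell)$ is \emph{transversal} if $\Psi$ has a zero at which its real differential in $(g,s,\theta')$ is invertible, for some splitting $\theta=(\theta',\theta'')$ into $2m$ and $h-2m$ coordinates. This condition is open and invariant under $A\mapsto A^\beta$.

\begin{lemma}\label{LemTransversal}
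For every $\ell$, and for almost every $A$ such that \eqref{Hautus} fails, the pair $(A,\ell)$ is transversal.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the bundle of solutions of \eqref{Incidence}. Let $\mathcal I'\subset\mathcal I$ be the subset where $\sigma$ is a multiple zero of $s\mapsto\det\mathbf H(s\ell+\ii\theta)$. Over each $([g],\sigma,\theta)$, it is an algebraic subset of the fiber, and we claim that it is proper. Choose $i$ with $g_i\ne0$. In case (G), take $z_1A_1=e_ig^\tp/g_i$ and all other $A_j$ zero. In case (T), take $K\diag(z_1,\dots,z_d)=e_ig^\tp/g_i$. Then \eqref{Incidence} holds and the determinant equals $1-e^{-(s-\sigma)\Lambda_j}$ for some $j$. This proves the claim, so $\mathcal I'$ is null in $\mathcal I$.

By Sard's theorem, almost every $A$ is a regular value of the projection $\mathcal I\to\mathcal A$. By Fubini's theorem in submersion charts, $\mathcal I'$ meets the preimage of almost every $A$ in a null subset of that preimage. If \eqref{Hautus} fails for such an $A$, the preimage is nonempty, and so it contains a point outside $\mathcal I'$.

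At this point, regularity means that the differential of $\Psi$ in $(g,\sigma,\theta)$ is onto. Its differential in $(g,s)$ is injective. Indeed, the zero being simple, $\mathbf H$ has rank $d-1$ and $g^\tp\partial_s\mathbf H$ is not in its row space. The image of this injective map has real dimension $2(d-m)$. It can therefore be completed to $\C^d$ by $2m$ of the derivatives $\partial_{\theta_j}\Psi$.
\end{proof}

\begin{lemma}\label{LemResonant}
If $(A,\ell_0)$ is transversal, then $(A^\beta,\ell)$ is resonant for almost every $(\beta,\ell)$ with $\ell$ near $\ell_0$.
\end{lemma}

\begin{proof}
The implicit function theorem gives cubes $U\subset\T^{h-2m}$ and $Q_0\ni\ell_0$ on which $\Psi=0$ has a solution $g$, $s$, $\theta'=\varphi(\theta'',\ell)$. This solution is bounded and Lipschitz in $(\theta'',\ell)\in U\times Q_0$.

Let $Q\subset Q_0$ be a cube of side $\eta$, and let $\Pr$ be the uniform probability on $\T^h\times Q$. Split $\beta$ and $\ell$ in the same way as $\theta$, and let $\|\cdot\|$ denote the sup-distance to $2\pi\Z^{2m}$. For $k\ge2$, set $\varepsilon_k=(k\log k)^{-1/(2m)}$ and
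\[
E_k=\big\{(\beta,\ell)\mid\beta''+k\ell''\in U,\ \|\beta'+k\ell'-\varphi(\beta''+k\ell'',\ell)\|\le\varepsilon_k\big\}.
\]
On $E_k$, the matrix $F$ associated with $(A^\beta,\ell)$ satisfies $\delta(F(s+\ii k))\le C\varepsilon_k$, where $s=s(\beta''+k\ell'',\ell)$. Every point of $\limsup E_k$ therefore gives a resonant pair. Integrating in $\beta$ yields $\Pr(E_k)=c\varepsilon_k^{2m}$, with $c$ independent of $Q$ and $k$.

Let $k>j$ and $n=k-j$, and fix $\beta''$ and $\ell''$. On $E_j\cap E_k$, one has
\begin{equation}\label{Pair}
\|n\ell'-\varphi(\beta''+k\ell'',\ell)+\varphi(\beta''+j\ell'',\ell)\|\le2\varepsilon_j.
\end{equation}
Choose an integer $n_1\ge\max(2,1/\eta)$ so large that, for $n\ge n_1$, the function of $\ell'$ inside the norm multiplies distances by factors in $[n/2,2n]$. At most $C(n\eta)^{2m}$ lattice points can then occur in \eqref{Pair}. Each of them corresponds to a set of $\ell'$ of diameter at most $8\varepsilon_j/n$. Hence \eqref{Pair} holds for a proportion at most $C\varepsilon_j^{2m}$ of the values of $\ell'$. For each such $\ell'$, the event $E_k$ confines $\beta'$ to a set of measure at most $C\varepsilon_k^{2m}$. It follows that
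\[
\Pr(E_j\cap E_k)\le C_2\Pr(E_j)\Pr(E_k)\qquad\text{if }k-j\ge n_1,
\]
with $C_2$ independent of $Q$. The sum of $\Pr(E_k)$ over the multiples of $n_1$ diverges. The Kochen--Stone lemma \cite{KochenStone} then gives $\Pr(\limsup E_k)\ge1/C_2$.

For fixed $\ell$, the set of $\beta$ for which $(A^\beta,\ell)$ is resonant is invariant under $\beta\mapsto\beta+t\ell$. This flow is ergodic for almost every $\ell$, so the set is null or of full measure. We have shown that it has full measure for a proportion at least $1/C_2$ of the points $\ell$ of every cube $Q\subset Q_0$. By Lebesgue's density theorem, it has full measure for almost every $\ell\in Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoLoss}\textnormal{(b)}]
Let $\mathcal N$ be the set of transversal pairs that are not resonant. By Lemma \ref{LemResonant}, for every $A$, the set $\{(\beta,\ell)\mid(A^\beta,\ell)\in\mathcal N\}$ is null. Since $A\mapsto A^\beta$ preserves Lebesgue measure, $\mathcal N$ is null. We now use Lemma \ref{LemTransversal} and integrate in $B$. For almost every $(A,B,\ell)$, the tuple $A$ is reversible, $\ell$ has rationally independent components, and either \eqref{Hautus} holds or $(A,\ell)$ is resonant. Items (d) and (b) of Proposition \ref{PropCriteria} give the two alternatives.
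\end{proof}

\begin{remark}
Both parts of the proof rotate the matrices $A_j$ by complex phases. We do not prove Theorem \ref{TheoLoss} for real matrices.
\end{remark}

\section{Minimal number of inputs}\label{SecInputs}

By Theorem \ref{TheoGeneric}, almost every $A$ can be made exactly controllable with $\lceil h/2\rceil$ inputs. That theorem leaves open whether a well-chosen $B$ with fewer columns could also do. We show that, on an open set of $A$, it cannot.

\begin{theorem}\label{TheoInputs}
Consider case \textnormal{(G)}, with $\K=\R$ or $\C$, and let $\Lambda$ have rational rank $h$. There is $d_0$ such that, for every $d\ge d_0$, the following holds on a nonempty open set of $A\in\mathcal M_d(\K)^N$: the least $m\ge1$ for which some $B\in\mathcal M_{d,m}(\K)$ makes $\Sigma(A,B,\Lambda)$ exactly controllable in some time is $\lceil h/2\rceil$.
\end{theorem}

We first describe the obstruction. Let $k\ge1$, $D=\{w\in\C\mid|w-\ii|\le\frac12\}$, and $Y=D\times\T^{2k}$. For a smooth map $U$ from $\partial Y$ to the invertible matrices of a given size, set
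\[
\wind U=\int_{\partial Y}\tr(U^{-1}dU)^{2k+1}.
\]
The integrand is the pullback of a closed form. Hence $\wind$ is a homotopy invariant, and it vanishes if $U$ extends invertibly to $Y$. It is also additive under direct sums.

\begin{lemma}\label{LemObstruction}
Let $H:Y\to\mathcal M_d(\C)$ be smooth, and invertible on $\partial Y$. Assume that there is $B\in\mathcal M_{d,m}(\C)$, with $m\le k$, such that $\begin{pmatrix}H&B\end{pmatrix}$ has rank $d$ on $Y$. Then $\wind H=0$.
\end{lemma}

\begin{proof}
The kernel of $\begin{pmatrix}H&B\end{pmatrix}$ is a vector bundle of rank $m$ on $Y$. Over $\{\ii/2\}\times\T^{2k}$, where $H$ is invertible, the last $m$ coordinates trivialize it. Since $Y$ deformation retracts onto this torus, the bundle is trivial. We can therefore add $m$ smooth rows and obtain a matrix
\[
U=\begin{pmatrix}H&B\\U_1&U_2\end{pmatrix}
\]
that is invertible on $Y$. In particular, $\wind U=0$.

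On $\partial Y$, block elimination shows that $U$ is homotopic to $H\oplus S$, where $S=U_2-U_1H^{-1}B$ has size $m$. By the Amitsur--Levitzki identity \cite{AmitsurLevitzki}, every $m\times m$ matrix $\omega$ of one-forms satisfies $\omega^{2m}=0$. Hence $\wind S=0$, and so $\wind H=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoInputs}]
For $h\le2$, the result follows from Theorem \ref{TheoGeneric}. Otherwise, let $k=\lceil h/2\rceil-1\ge1$. Then $2k+1\le h$, and we may assume that the rows $M_1,\dots,M_{2k+1}$ of $M$ are linearly independent.

\emph{Step 1: a model.} A smooth map $\T^2\to\C\mathbb P^1$ of degree one defines a family of rank-one orthogonal projectors. Let $\Pi(\vartheta)$, for $\vartheta\in\T^{2k}$, be the tensor product of $k$ such families. Its range is a line bundle with $\int c_1^k=\pm k!$. By the Chern--Weil formula, $\int_{\T^{2k}}\tr\Pi(d\Pi)^{2k}\ne0$.

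Consider $U=\id+\ii w\Pi=\id-\Pi+\zeta\Pi$, where $\zeta=1+\ii w$. On $\partial D$, the variable $\zeta$ describes the circle $|\zeta|=\frac12$, and $|U^{-1}|\le2$. One has
\[
U^{-1}dU=\zeta^{-1}d\zeta\,\Pi+(\zeta-1)U^{-1}d\Pi,\qquad(U^{-1}d\Pi)^2=\zeta^{-1}(d\Pi)^2.
\]
Therefore
\begin{equation}\label{Bott}
\wind U=(2k+1)\oint\frac{(\zeta-1)^{2k}}{\zeta^{k+1}}\,d\zeta\ \int_{\T^{2k}}\tr\Pi(d\Pi)^{2k}\ne0.
\end{equation}

\emph{Step 2: a polynomial matrix.} Choose a Laurent polynomial matrix $\Pi_0(z_1,\dots,z_{2k})$, with exponents in $\llbracket-\nu,\nu\rrbracket$, such that $|\Pi_0(e^{\ii\vartheta})-\Pi(\vartheta)|\le\frac18$ on $\T^{2k}$. For an integer $L\ge1$, set
\[
P(z)=\id+\ii\,z_{2k+1}^L(z_1\cdots z_{2k})^\nu\,\Pi_0(z_1,\dots,z_{2k}).
\]
This is a polynomial matrix with $P(0)=\id$.

Let $M_0=LM_{2k+1}+\nu(M_1+\dots+M_{2k})$. The rows $M_0,\dots,M_{2k}$ are linearly independent. Hence there are $v_0,\dots,v_{2k}\in\Z^h$ and an integer $n\ge1$ such that $M_iv_j$ equals $-n$ if $i=j$ and $0$ otherwise. Using a continuous argument on $D$, define $\Gamma:Y\to\R\times\T^h$ by
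\[
\Gamma(w,\vartheta)=(\sigma,\theta)=\Big(-\frac{\log|w|}{M_0\ell},\ \frac{\arg w}{n}\,v_0+\sum_{j=1}^{2k}\vartheta_jv_j\Big).
\]
With $z_j$ as in \eqref{Incidence}, one has along $\Gamma$
\[
z_{2k+1}^L(z_1\cdots z_{2k})^\nu=w,\qquad z_j=e^{-\sigma\Lambda_j}e^{\ii n\vartheta_j}\quad(j\le2k).
\]
As $L\to\infty$, $\sigma$ tends uniformly to $0$. Fix $L$ so large that $P$ is within $\frac14$ of $\id+\ii w\Pi(n\vartheta)$ along $\Gamma$. Then $P$ is invertible on $\partial Y$ and homotopic there to this model. Its winding number is $n^{2k}$ times \eqref{Bott}, so it is nonzero.

Let $\overline P$ be obtained by conjugating the coefficients of $P$. Along $\Gamma$, it is within $\frac14$ of $\id-\ii w\overline{\Pi(-n\vartheta)}$, whose inverse has norm at most $1$ on all of $Y$. Thus $\wind\overline P=0$. The matrix $P\oplus\overline P$ is conjugate, by a constant matrix, to a polynomial matrix $P_1$ with real coefficients. It satisfies $P_1(0)=\id$ and $\wind P_1\ne0$.

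\emph{Step 3: linearization.} We use Higman's identity \cite{Higman}
\[
\begin{pmatrix}Q&a\\-b&\id\end{pmatrix}=\begin{pmatrix}\id&a\\0&\id\end{pmatrix}\begin{pmatrix}Q+ab&0\\0&\id\end{pmatrix}\begin{pmatrix}\id&0\\-b&\id\end{pmatrix}.
\]
It replaces a monomial term $ab$ of degree at least two by two terms of smaller positive degree. Applying it repeatedly to $P_1$, we obtain real matrices $A_j$ of some size $d_0$ such that
\[
\id-\sum_jz_jA_j=E_1(z)\,(P_1(z)\oplus\id)\,E_2(z),
\]
where $E_1$ and $E_2$ are polynomial with determinant $1$. Padding the $A_j$ with zeros, we may assume that $d_0>h$ and reach every size $d\ge d_0$. The homotopies $E_i(tz)$, $t\in[0,1]$, show that $\mathbf H(\sigma\ell+\ii\theta)$ has nonzero winding number along $\Gamma$.

Invertibility on $\partial Y$ and the winding number persist on a neighborhood $\mathcal U$ of $A$ in $\mathcal M_d(\K)^N$. By Lemma \ref{LemObstruction}, condition \eqref{Hautus} fails for every element of $\mathcal U$ and every $B$ with at most $k$ columns. By Proposition \ref{PropCriteria}(a), at least $k+1$ inputs are needed on $\mathcal U$. By Theorem \ref{TheoGeneric}(b), $k+1$ inputs suffice on an open dense subset of $\mathcal U$.
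\end{proof}

\end{document}
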